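\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\Pp}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\op}{\mathrm{op}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\title{One Look Nearly Suffices for Rate-Adaptive Sensing\\ of Log-Concave Images with Diffuse Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
After an imaging system has inspected its first measurements, how much can it save by inspecting later ones before it stops? We answer this question for linear measurements taken in a fixed order, when the image is log-concave given the information used at the first decision time and its remaining error has no dominant direction. In this setting, every sequential stopping rule can be replaced by a rule that decides once and has the same sampling cost. The replacement relaxes the error level and the coverage by amounts that vanish as the error becomes more diffuse, uniformly in the image size. This gives a lower bound on the sampling rate of all valid rules, nearly attained by a one-look rule that knows the image distribution. The main step is a conditional thin-shell theorem: if $(X,V)$ is log-concave and the covariance of $V-\E[V\mid X]$ has large effective rank, then the squared norm of this residual concentrates, whatever the dimension of $X$. The theorem is qualitative and gives no explicit rate. Two examples show that neither assumption on the images can be dropped.
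\end{abstract}

\section{Introduction}

In magnetic resonance imaging and other sensing systems, each measurement takes time or energy, and acquisition should end once the image can be reconstructed well enough. The simplest protocol uses one sampling rate for all images. An adaptive protocol examines the measurements already collected and tries to stop earlier on easy images. It can succeed only to the extent that those measurements predict the error still hidden in the rest of the image.

Recently, \citet{yang2026} introduced Conformalized Rate-Adaptive Sensing (CoRAS), which predicts a stopping time from the reconstructions available at an early decision time and calibrates it by conformal prediction. They prove coverage guarantees and report savings over fixed-rate rules. They also identify the single decision time as a limitation and suggest revisiting the decision during acquisition. This raises a question about efficiency: how much could any such extension gain?

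More broadly, the question is how strongly a reconstruction error can depend on the observed data. For Gaussian images it does not depend on them at all. Total variation priors, Laplace priors on wavelet coefficients, and constraints on pixel intensities instead lead to log-concave models \citep{pereyra2017}. In these models the best reconstruction is nonlinear and the posterior covariance changes with the measured values, so a sequential rule appears to have something to monitor.

\subsection{Overview}

This paper shows that such monitoring has vanishing value under two conditions. First, the image is log-concave given a variable $W$, which may be the early measurements, an image class, or a constant. Second, the error at the decision time is \emph{diffuse}: given $W$, its mean square in any one direction is a small fraction of the total error budget. We prove that a rule can rarely succeed while the mean optimal loss given $W$ is more than slightly above the target. Once that mean is slightly below the target, the posterior mean rarely fails. Hence a rule that knows the image distribution can choose a nearly optimal stopping time from $W$ alone.

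The proof rests on a concentration theorem for nonlinear regression residuals of log-concave vectors. Its main difficulty is that each posterior might have one very uncertain direction that rotates with the data. Such a direction would be invisible in the average error covariance, yet it would make the loss fluctuate. We show that joint log-concavity rules it out.

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:setup} defines the rules and the image model. Section~\ref{sec:main} states the concentration theorem and its consequences for stopping. Section~\ref{sec:examples} gives examples, and Section~\ref{sec:discussion} discusses what remains open. The proofs are in the appendices.

\section{Related work}\label{sec:related}

Adaptive stopping has been studied for sparse recovery \citep{malioutov2010}, for decisions based on posterior samples \citep{corlay2026}, and for conformal error control \citep{yang2026}. \citet{arias2013} limit the gain from choosing the measurement directions adaptively for sparse signals. The closest result on stopping is due to \citet{wasilkowski1986}: for linear problems with a Gaussian prior, adaptive stopping amounts to randomizing among fixed numbers of measurements. That argument uses the fact that Gaussian posteriors are translates of one another. We obtain an approximate version, with a factor tending to one, for log-concave posteriors whose shape varies with the data.

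A log-concave vector with identity covariance lies in a thin spherical shell. This was proved by \citet{klartag2007}, and we follow his idea of passing to a random projection that is nearly rotation invariant. The Kannan--Lov\'asz--Simonovits (KLS) conjecture, which gives the optimal order of the shell width, was settled in 2026; see \citet{bizeul2026} and the references there. The KLS inequality does not apply to a regression residual, which need not be log-concave. It does apply to each posterior separately, but then both the radius and the width of the shell depend on the data. Our theorem controls this dependence.

Two results treat special forms of conditioning. \citet{cordero2017} prove a thin-shell bound for the vector of one-step residuals $Y_i-\E[Y_i\mid Y_1,\ldots,Y_{i-1}]$ of a log-concave vector. With one coefficient per band and the posterior mean as reconstruction, their squares are the next-band residuals of CoRAS, up to scaling. The loss is different, since it requires predicting all remaining coefficients at once. \citet{guan2024} proves $\E\tr\{\Cov(V\mid X)^2\}\le Ck$ when $V\in\R^k$ is isotropic and log-concave and $X$ is $V$ plus independent white Gaussian noise. Both bounds are quantitative. Ours is not, but it holds for every jointly log-concave pair.

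\section{Stopping rules and image models}\label{sec:setup}

\subsection{Sequential and one-look rules}

Let $Y\in\R^K$ be the image. At time $t$ we observe $X(t)=P_tY$, where
\[
P_1\preceq P_2\preceq\cdots\preceq P_{t_{\max}}=\mathrm{Id}
\]
are fixed nested orthogonal projections with sampling rates $0<\theta_1<\cdots<\theta_{t_{\max}}=1$. Fix a decision time $t_0$ and a target error level $c>0$. Let $W$ be a random variable that every rule may use from time $t_0$ onward. Let $\zeta$, independent of $(W,Y)$, collect the training images, calibration images, and any randomization.

A \emph{sequential rule} consists of a stopping time $U\in\{t_0,\ldots,t_{\max}\}$ for the filtration $\mathcal F_t=\sigma\{W,X(t),\zeta\}$ and of $\mathcal F_t$-measurable reconstructions $\hat Y(t)$. Its loss is
\[
L(t)=K^{-1}\|Y-\hat Y(t)\|^2,
\]
and its coverage at level $c$ is $\Pp\{L(U)\le c\}$. We do not assume that the loss is monotone. A \emph{one-look rule} is a sequential rule whose stopping time is a function of $(W,\zeta)$. For $W=X(t_0)$, this class includes CoRAS with independent calibration images. For constant $W$, it consists of the randomized fixed-rate rules.

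\subsection{Log-concave images with diffuse error}

A distribution is log-concave if it has a density $e^{-v}$ on some affine subspace, with $v$ convex and possibly infinite. Define the residual of the posterior mean, its loss, and its covariance by
\[
Z(t)=Y-\E[Y\mid W,X(t)],\qquad L^*(t)=K^{-1}\|Z(t)\|^2,\qquad
\Gamma_W(t)=\E[Z(t)Z(t)^\top\mid W].
\]

\begin{assumption}\label{ass}
For a given $\delta>0$, the following hold with probability one.
\begin{enumerate}
\item[(a)] The conditional distribution of $Y$ given $W$ is log-concave.
\item[(b)] $\|\Gamma_W(t_0)\|_\op\le\delta Kc$.
\end{enumerate}
\end{assumption}

With $W=X(t_0)$, part (a) allows the coarse content of the image to have any distribution. Alternatively, $W$ may hold latent parameters, such as the amplitude and decay exponent of the spectrum. Our lower bounds then apply in particular to rules that cannot see $W$. Part (b) can be checked without computing any posterior beyond the law given $W$, because
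\begin{equation}\label{eq:check}
\Gamma_W(t_0)\preceq\Cov\{(\mathrm{Id}-P_{t_0})Y\mid W\}.
\end{equation}

The matrix $\Gamma_W(t)$ is nonincreasing in $t$ and vanishes at $t_{\max}$. Define the mean loss and its crossing time by
\[
D_W(t)=K^{-1}\tr\Gamma_W(t),\qquad \tau_W(c)=\min\{t\ge t_0:D_W(t)\le c\}.
\]
The time $\tau_W(c)$ depends on the image only through $W$.

\section{Limits of rate-adaptive sensing}\label{sec:main}

\subsection{Concentration of the reconstruction error}

We begin with a result that does not refer to sensing. For a pair of random vectors $(X,V)$, write
\[
Z=V-\E[V\mid X],\qquad \Sigma(X)=\Cov(V\mid X),\qquad \Gamma=\E\Sigma(X).
\]

\begin{theorem}[Conditional thin shell]\label{thm:shell}
For every $\eta>0$ there is a finite constant $C_\eta$ such that every jointly log-concave pair $(X,V)$, in any dimensions, satisfies
\[
\E\bigl|\|Z\|^2-\tr\Gamma\bigr|+\E\|\Sigma(X)\|_\op
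\le\eta\tr\Gamma+C_\eta\|\Gamma\|_\op .
\]
\end{theorem}

Thus $\|Z\|^2/\tr\Gamma\to1$ as the effective rank $\tr\Gamma/\|\Gamma\|_\op$ tends to infinity. The second term says that no direction carries a fixed share of the error, even if the direction is chosen after seeing $X$. The right side involves only the average covariance.

The residual need not be log-concave, even in the plane. If $(X,V)$ has density proportional to $e^{-v}$ on $0\le v\le x\le\ell$, then on $z>0$ the density of $Z$ is proportional to $e^{-z}g(z)$, where $g'$ passes from $-2$ toward $-1/e$ and $g(z)\sim\ell/e$ as $\ell\to\infty$. So $\log g$ is not concave for large $\ell$.

The proof uses a substitute for the density of $Z$. We project each posterior onto a few random directions and average its Hellinger affinity with its own translate. This average is log-concave in the translation, and it does not involve the nonlinear centering. When the effective rank is large, it is also nearly rotation invariant, so its mass must lie near one radius. A posterior direction with large variance would spread that mass over a range of radii.

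\subsection{A threshold for stopping}

Theorem~\ref{thm:shell} turns the mean loss curve into a threshold for every rule.

\begin{theorem}[Stopping threshold]\label{thm:stop}
For every $\eps\in(0,1)$ there is $\delta(\eps)>0$, depending only on $\eps$, such that under Assumption~\ref{ass} with $\delta=\delta(\eps)$ the following hold with probability one.
\begin{enumerate}
\item[(a)] Each sequential rule satisfies
\[
\Pp\bigl\{U<\tau_W((1+\eps)c),\ L(U)\le c\bigm|W\bigr\}\le\eps .
\]
\item[(b)] For every $t\ge\tau_W((1-\eps)c)$, we have $\Pp\{L^*(t)\le c\mid W\}\ge1-\eps$.
\end{enumerate}
\end{theorem}

Part (a) allows any reconstruction model and a decision after every measurement. The constant $\delta(\eps)$ depends neither on the number of pixels nor on the number of decision times. Combining the two parts removes all decisions after the first.

\begin{corollary}[One look nearly suffices]\label{cor:look}
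Let $\eps\in(0,1)$, and suppose Assumption~\ref{ass} holds with $\delta=\delta(\eps/3)$. Given a sequential rule, draw $\tilde U$ from the conditional distribution of $U$ given $W$, using fresh randomness. Then $\tilde U$ is a one-look rule with the same distribution of sampling rates, and
\[
\Pp\{L^*(\tilde U)\le(1+\eps)c\mid W\}\ge\Pp\{L(U)\le c\mid W\}-\eps .
\]
\end{corollary}

In other words, the stopping time computed on another image with the same $W$ works almost as well as the one computed on the image at hand. When $W$ is constant, a rate drawn without looking at the image is enough.

\subsection{The optimal sampling rate}

We next determine the cost of a coverage guarantee. Let $Q_u$ denote the $u$-quantile, and define
\[
J_c(\beta)=(1-\beta)\theta_{t_0}+\int_0^\beta Q_u\{\theta_{\tau_W(c)}\}\,du,\qquad
\bar J_c(\beta)=(1-\beta)\theta_{t_0}+\beta\,\E\theta_{\tau_W(c)} .
\]
Each is the cost of acquiring a fraction $\beta$ of the images up to $\tau_W(c)$ and stopping the rest at $t_0$. The first selects the cheapest images, and the second selects them at random.

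\begin{corollary}[Optimal sampling rate]\label{cor:rate}
Let $0<\eps\le\min\{\alpha,1-\alpha\}$, and suppose Assumption~\ref{ass} holds with $\delta=\delta(\eps)$. Over all sequential rules with $\Pp\{L(U)\le c\}\ge1-\alpha$,
\[
J_{(1+\eps)c}(1-\alpha-\eps)\le\inf\E\theta_U\le J_{(1-\eps)c}(1-\alpha+\eps).
\]
Over all sequential rules with $\Pp\{L(U)\le c\mid W\}\ge1-\alpha$ almost surely, the same bounds hold with $\bar J$ in place of $J$. In both cases a one-look rule attains the upper bound.
\end{corollary}

The two sides differ only by $\eps$-perturbations of their arguments. Under Assumption~\ref{ass}, the lower bound therefore marks how far CoRAS can be improved by better reconstructions, richer states, more calibration data, or more decision times. The attaining rule uses the true distribution of $(W,Y)$, so it is a benchmark and not a calibrated procedure.

\section{Examples}\label{sec:examples}

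\subsection{Bounded log-concave images}

For bounded images, diffuseness can come at almost no cost. Let $Y$ have any log-concave distribution on $[0,1]^K$. Acquire one coefficient at a time along an eigenbasis of $\Cov(Y)$, in decreasing order of variance, with $\theta_t=t/K$. If the distribution is invariant under cyclic shifts, as a periodic total variation prior is, the real Fourier basis is such an eigenbasis.

Take $W$ constant, $t_0=\lceil1/(4\delta c)\rceil$, and $K>t_0$. Since $\tr\Cov(Y)\le K/4$, every eigenvalue after the first $t_0$ is at most $K/(4t_0)\le\delta Kc$. By \eqref{eq:check}, Assumption~\ref{ass} holds. Making a rule wait until $t_0$ adds at most $t_0/K$ to its rate. Hence, for fixed $c$ and $\eps$ and all large $K$, every sequential rule is matched by a randomized fixed rate, up to $\eps$ in rate and coverage and a factor $1+\eps$ in error.

\subsection{When a second look helps}

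Without either part of Assumption~\ref{ass}, a second decision can save an arbitrarily large factor.

\begin{proposition}\label{prop:examples}
For every $M\ge1$ and each of the two parts of Assumption~\ref{ass}, there is $\alpha\in(0,1/2)$ with the following property. For every $\delta>0$ there is a sensing problem with $W=X(t_0)$ that satisfies that part and in which
\begin{enumerate}
\item[(i)] a rule deciding at time $t_0+1$ has coverage at least $1-\alpha$ at level $c$ and mean rate at most $1/M$;
\item[(ii)] every one-look rule with coverage at least $1-2\alpha$ at level $Mc$ has mean rate at least $1/4$.
\end{enumerate}
\end{proposition}

In the example satisfying part (b), each new coefficient is Gaussian given the earlier ones. So it is not enough to assume log-concavity of each band given the coarser bands, as in the models of \citet{guth2023}. The whole unacquired part of the image must be considered jointly.

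\section{Discussion}\label{sec:discussion}

This paper bounded the gain from rate-adaptive sensing for conditionally log-concave images with diffuse error. Under these assumptions, the conditioning variable $W$ carries nearly all the information that is useful for stopping. When the assumptions hold at the decision time of CoRAS, its single decision is not a first-order limitation. We do not claim that they hold for the datasets of \citet{yang2026}.

The main limitation is that Theorem~\ref{thm:shell} is proved by compactness. It gives no numerical value of $\delta(\eps)$, and so it does not certify a particular image size. Finding the growth of $C_\eta$ as $\eta\to0$ is a natural next step. Our comparisons also relax the error level slightly, and we make no claim at exactly equal levels.

Finally, the order of the measurements was fixed. If it is chosen from the data, the observations and the image need not be jointly log-concave, and the analysis does not apply.

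\appendix

\section{Auxiliary results on log-concave distributions}\label{app:aux}

Throughout, $C$ denotes a universal constant that may change between lines. We write $\varphi_s$ for the density of $N(0,s^2\mathrm{Id})$ and $\varphi=\varphi_1$. We use the following known facts.

\begin{enumerate}
\item[(F1)] \emph{Pr\'ekopa--Leindler.} If $\beta\in(0,1)$ and nonnegative measurable functions satisfy $g((1-\beta)x+\beta y)\ge g_0(x)^{1-\beta}g_1(y)^\beta$ for all $x,y$, then $\int g\ge(\int g_0)^{1-\beta}(\int g_1)^\beta$. Hence marginals and convolutions of log-concave functions are log-concave.
\item[(F2)] A log-concave density $p$ on $\R^q$ with covariance $S$ satisfies
\[
(2\pi e)^{-q/2}\le\|p\|_\infty\sqrt{\det S}\le C^q .
\]
The lower bound holds because Gaussians maximize entropy. The upper bound is the slicing theorem \citep{klartag2025}.
\item[(F3)] A centered log-concave vector $\xi$ with covariance $S$ has Poincar\'e constant at most $C\|S\|_\HS$ \citep{lee2024}. Hence $\Var(\|\xi\|^2)\le C\|S\|_\HS\tr S$.
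\item[(F4)] The symmetric decreasing rearrangement $p\mapsto p^*$ is a contraction in $L^1$. For a centered ball $B$, the integral $\int_Bp^*$ is the supremum of $\int_Ep$ over sets $E$ with the volume of $B$ \citep[Chapter 3]{lieb2001}. In particular, rearrangement does not increase the second moment.
\end{enumerate}

The first lemma limits how often many posterior eigenvalues can be large together. Its proof interpolates between a typical set and a rare set, as in \citet{borell1974}, and adds a gain in volume.

\begin{lemma}\label{lem:eig}
Let $(X,V)$ have a log-concave density, with $V\in\R^k$. Let $\lambda_1\ge\cdots\ge\lambda_k$ be the eigenvalues of $\Sigma(X)$, and put $m_i=\E\lambda_{\lceil i/2\rceil}$. Then
\[
\E\{\tr\Sigma(X)\}^2\le C(\tr\Gamma)^2,\qquad
\E\prod_{i\in I}\lambda_i\le C^{|I|}\prod_{i\in I}m_i\quad\text{for all }I\subseteq[k].
\]
\end{lemma}

\begin{proof}
Let $h$ be the density of $X$. Fix $i\le k$ and $w\ge100$, and set $q=\lceil i/2\rceil$ and $\beta=e^3/w$. For a universal constant $C_0$, define subsets of $\{h>0\}$ by
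\[
E_0=\{x:\lambda_q(x)\le2m_i\},\qquad E_1=\{x:\lambda_i(x)>C_0w^2m_i\}.
\]
Markov's inequality gives $\Pp(X\in E_0)\ge1/2$.

Take $x_0\in E_0$ and $x_1\in E_1$. The span of the last $k-q+1$ eigenvectors of $\Sigma(x_0)$ meets the span of the first $i$ eigenvectors of $\Sigma(x_1)$ in dimension at least $i-q+1\ge q$. Project $V$ onto a $q$-dimensional subspace of this intersection, and let $p_x$ be the density of the projection given $X=x$. Its covariance is at most $2m_i\mathrm{Id}$ at $x_0$ and at least $C_0w^2m_i\mathrm{Id}$ at $x_1$. By (F2), if $C_0$ is large enough, then $\|p_{x_0}\|_\infty\ge w^q\|p_{x_1}\|_\infty$.

The function $h(x)p_x(y)$ is jointly log-concave by (F1). Put $x_\beta=(1-\beta)x_0+\beta x_1$. For any $y_0$,
\begin{align*}
h(x_\beta)&=\beta^q\int h(x_\beta)\,p_{x_\beta}\{(1-\beta)y_0+\beta y\}\,dy\\
&\ge\beta^qh(x_0)^{1-\beta}h(x_1)^\beta\,p_{x_0}(y_0)^{1-\beta}\int p_{x_1}^\beta .
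\end{align*}
Take the supremum over $y_0$ and use $\int p_{x_1}^\beta\ge\|p_{x_1}\|_\infty^{\beta-1}$. Since $\beta w^{1-\beta}=\exp(3-e^3w^{-1}\log w)\ge e^2$, we obtain
\[
h(x_\beta)\ge e^{2q}h(x_0)^{1-\beta}h(x_1)^\beta .
\]
This inequality no longer involves the subspace. Applying (F1) to the restrictions of $h$ to $E_0$ and $E_1$ gives $\Pp(X\in E_1)^\beta\le2e^{-2q}\le e^{-q}$. Thus $\Pp(X\in E_1)\le e^{-iw/50}$.

Let $R$ be the smallest $r\ge0$ such that $\lambda_i\le10^4C_0m_i(1+r/i)^2$ for all $i$. Taking $w=100(1+r/i)$ and summing over $i$ gives
\[
\Pp(R>r)\le\sum_{i\ge1}e^{-2i-2r}\le e^{-2r}.
\]
The first claim follows from $\tr\Sigma(X)\le C(1+R)^2\tr\Gamma$. For the second, let $|I|=d\ge1$. Then
\[
\prod_{i\in I}(1+R/i)\le\prod_{l=1}^d(1+R/l)\le2^{d+R+1},
\]
because the middle expression is the coefficient of $z^d$ in $(1-z)^{-R-1}$, and we may set $z=1/2$. Squaring and using $\E4^R\le C$ completes the proof.
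\end{proof}

The second lemma plays the role of Steiner's formula for Gaussian smoothing. Its leading term is exact, which the main proof needs. Write $S_I$ for a principal submatrix, with $\det S_\varnothing=1$.

\begin{lemma}\label{lem:smooth}
If $p$ is a log-concave density on $\R^j$ with covariance $S$, and $s\ge1$, then
\[
\int\sqrt{p*\varphi_s}\le(8\pi s^2)^{j/4}\sum_{I\subseteq[j]}C^{|I|}(\det S_I)^{1/4}.
\]
\end{lemma}

\begin{proof}
By scaling, we may take $s=1$. Put $\gamma=\int_\R\sqrt\varphi=(8\pi)^{1/4}$. First let $j=1$, with $p$ centered and of variance $w^2$. We have
\[
\int(1+u^2)|\varphi(u-y)-\varphi(u)|\,du\le C(|y|+y^2).
\]
If $w\le1$, the Cauchy--Schwarz inequality with weight $1+u^2$ therefore gives $\int\sqrt{|p*\varphi-\varphi|}\le C\sqrt w$. If $w>1$, the weight $1+u^2/w^2$ gives $\int\sqrt{p*\varphi}\le\sqrt{3\pi w}$. In both cases $\int\sqrt{p*\varphi}\le\gamma+C\sqrt w$. By (F2), $\sqrt w\le C\|p\|_\infty^{-1/2}\le C\int\sqrt p$. By homogeneity, every integrable log-concave function $g$ on $\R$ thus satisfies
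\[
\int\sqrt{g*\varphi}\le\gamma\Bigl(\int g\Bigr)^{1/2}+C\int\sqrt g .
\]

For general $j$, apply this inequality in each coordinate in turn. The partial convolutions and marginals that arise are log-concave by (F1). The result is
\[
\int\sqrt{p*\varphi}\le\sum_{I\subseteq[j]}\gamma^{j-|I|}C^{|I|}\int\sqrt{p_I},
\]
where $p_I$ is the marginal on the coordinates in $I$. Integrating $\sqrt{p_I(u)p_I(u_0)}\le p_I\{(u+u_0)/2\}$ over $u$ gives $\int\sqrt{p_I}\le2^{|I|}\|p_I\|_\infty^{-1/2}$. The lower bound in (F2) finishes the proof.
\end{proof}

The last lemma is a standard radial estimate of the kind used by \citet{klartag2007}.

\begin{lemma}\label{lem:radial}
If $\xi$ has a rotation-invariant log-concave density on $\R^j$, $j\ge2$, then there is $\rho>0$ such that
\[
\Pp\bigl\{\bigl|\|\xi\|/\rho-1\bigr|>\eps\bigr\}\le3je^{-\kappa_\eps(j-2)}\qquad\text{for all }\eps\in(0,1),
\]
where $\kappa_\eps>0$ depends only on $\eps$.
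\end{lemma}

\begin{proof}
The density of $\|\xi\|$ is $g(t)=t^{j-1}e^{-v(t)}$, with $v$ convex, nondecreasing, and lower semicontinuous. Let $\rho$ maximize $g$. Then $(j-1)/\rho$ is a subgradient of $v$ at $\rho$, so $g(t\rho)\le g(\rho)(te^{1-t})^{j-1}$. Also $1\ge\int_0^\rho g\ge\rho g(\rho)/j$. The probability is therefore at most $j$ times the integral of $(te^{1-t})^{j-1}$ over $\{t>0:|t-1|>\eps\}$. On this set $te^{1-t}\le e^{-\kappa_\eps}$, and $\int_0^\infty te^{1-t}dt=e$.
\end{proof}

\section{Technical proofs}

\subsection{Proof of Theorem~\ref{thm:shell}}

\begin{proof}
We may assume $\Gamma\ne0$ and that $(X,V)$ has a density. Indeed, split the affine hull of its support orthogonally into the directions along which $X$ is constant and their complement. The second component generates the same $\sigma$-field as $X$, and the residual of the first is an isometric copy of $Z$. If $X$ is constant, replace it by an independent Gaussian variable.

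The left side of the theorem is at most $3\tr\Gamma$. If the theorem fails for some $\eta$, there is therefore a sequence of pairs, indexed by $n$, with
\[
\tr\Gamma=1,\qquad \|\Gamma\|_\op\to0,
\]
and with left side greater than $\eta$. We show that the left side tends to zero along a subsequence. We suppress $n$, and limits refer to $n\to\infty$ unless stated otherwise. The dimension $k$ of $V$ tends to infinity.

\paragraph{Step 1: Separating the large eigenvalues.}
Pass to a subsequence along which $\E\lambda_i\to\ell_i$ for every $i$. Then $\sum_i\ell_i\le1$. Choose integers $r\le k$ tending to infinity so slowly that
\begin{equation}\label{eq:l1}
\sum_{i\le r}|\E\lambda_i-\ell_i|\to0 .
\end{equation}
Choose an eigenbasis of $\Sigma(X)$ measurably. Write $Z=Z_1+Z_2$, where $Z_1$ is the projection onto the first $r$ eigenvectors. Let $Z'=Z_1'+Z_2'$ be a conditionally independent copy of $Z$ given $X$, and put
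\[
\sigma^2(X)=\sum_{i>r}\lambda_i,\qquad s(X)=\sqrt{1+\sigma^2(X)} .
\]
We have $\sum_{i>r}\lambda_i^2\le\{\tr\Sigma(X)\}^2/r$. Applying (F3) given $X$ and then Lemma~\ref{lem:eig} yields
\begin{equation}\label{eq:bulk}
\E\bigl|\|Z_2\|^2-\sigma^2(X)\bigr|\to0,\qquad
\E|\langle Z_2,Z_2'\rangle|\to0,\qquad \E\|Z\|^4\le C .
\end{equation}
By tightness, we may also assume that $s(X)$ converges in distribution and that $\|Z_1-Z_1'\|$ converges in distribution to a variable $\Delta$. We will show that the first limit is constant and that $\Delta=0$.

\paragraph{Step 2: A random projection.}
Fix $j\ge2$, and take $n$ large enough that $r\ge j$. Let $G\in\R^{j\times k}$ and $N\in\R^j$ have independent standard Gaussian entries, independent of everything else. Given $(X,G)$, let $F$ be the density of $GZ+N$, and let $p$ and $S$ be the density and covariance of $GZ_1$. We claim that
\begin{equation}\label{eq:clt}
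\E\|F-p*\varphi_{s(X)}\|_1\to0 .
\end{equation}
We use the two-copy calculation of \citet{diaconis1984}. At frequency $\omega$, with $a=\|\omega\|^2/2$ and $\sigma=\sigma(X)$, the Fourier transform of the difference is
\[
e^{-a}\,\E\bigl[e^{\mathrm i\langle\omega,GZ_1\rangle}\bigl(e^{\mathrm i\langle\omega,GZ_2\rangle}-e^{-a\sigma^2}\bigr)\bigm|X,G\bigr].
\]
Given $(X,Z,Z')$, orthogonality makes $G(Z_1-Z_1')$ independent of $(GZ_2,GZ_2')$. The expected squared modulus is thus at most
\[
e^{-2a}\,\E\Bigl|e^{-a\|Z_2-Z_2'\|^2}-e^{-a(\sigma^2+\|Z_2\|^2)}-e^{-a(\sigma^2+\|Z_2'\|^2)}+e^{-2a\sigma^2}\Bigr| .
\]
By \eqref{eq:bulk}, this is at most $ae^{-2a}o(1)$, uniformly in $\omega$. Plancherel's identity gives \eqref{eq:clt} with the $L^2$ norm. Both densities have expected second moment $2j$, so their total expected mass outside the ball of radius $M$ is at most $4j/M^2$. This proves \eqref{eq:clt}.

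We also need to know that $S$ is small in most directions. Let $e_q$ be the elementary symmetric function of degree $q$. For $|I|=q$, the Cauchy--Binet formula gives $\E\det S_I=q!\,\E e_q(\lambda_1,\ldots,\lambda_r)$. By Lemma~\ref{lem:eig} and \eqref{eq:l1},
\begin{equation}\label{eq:det}
\limsup_n\E\det S_I\le b_q:=C^qq!\,e_q(\ell_1,\ell_1,\ell_2,\ell_2,\ldots).
\end{equation}
Since $(\ell_i)$ is summable, $e_q(\ell_1,\ell_1,\ldots)\le t^{-q}\prod_i(1+t\ell_i)^2=t^{-q}e^{o(t)}$ as $t\to\infty$. Taking $t=Mq$ with $M$ arbitrarily large shows that $b_q^{1/q}\to0$. So for fixed $B,\beta>0$, the sequence $B^qb_q^\beta$ is $O(\eps^q)$ for every $\eps>0$. By the binomial theorem,
\begin{equation}\label{eq:subexp}
\sum_{q=0}^j\binom jqB^qb_q^\beta=e^{o(j)}\qquad\text{as }j\to\infty .
\end{equation}

\paragraph{Step 3: The small eigenvalues have a constant sum.}
Let $f$ and $h$ be the densities of $(X,V)$ and $X$. For fixed $G$, the function
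\[
f_G(x,u)=\int f(x,v)\varphi(u-Gv)\,dv
\]
is log-concave, and $f_G(x,\cdot)$ is a translate of $h(x)F$ at $X=x$. Its rearrangement in $u$ is still jointly log-concave. To see this, note that for $\beta\in(0,1)$ and $y_0,y_1>0$,
\[
(1-\beta)\{f_G(x_0,\cdot)>y_0\}+\beta\{f_G(x_1,\cdot)>y_1\}
\subseteq\{f_G((1-\beta)x_0+\beta x_1,\cdot)>y_0^{1-\beta}y_1^\beta\}.
\]
By the Brunn--Minkowski inequality, the inclusion persists when each set is replaced by the centered ball of the same volume. Integrating over $x$ shows that $\E[F^*\mid G]$ is a rotation-invariant log-concave density.

Given $(X,G)$, draw $\xi$ from $(p*\varphi_{s(X)})^*$. A mixture of translates of $\varphi_{s(X)}$ gives any set at most the mass that $\varphi_{s(X)}$ gives the centered ball of the same volume. By (F4), $\|\xi\|^2/s(X)^2$ therefore stochastically dominates a $\chi^2_j$ variable. In the other direction, a volume-preserving affine map centers $p*\varphi_{s(X)}$ and makes its covariance a multiple of the identity, without changing its rearrangement. Hence
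\[
\E[\|\xi\|^2\mid X,G]\le j\det\{s(X)^2\mathrm{Id}+S\}^{1/j}\le js(X)^2\det(\mathrm{Id}+S)^{1/j}.
\]
Use $\det(\mathrm{Id}+S)=\sum_I\det S_I$, Jensen's inequality, and a monotone coupling with the $\chi^2_j$ variable. This gives
\begin{equation}\label{eq:radius}
\limsup_n\E\left|\frac{\|\xi\|^2}{js(X)^2}-1\right|
\le\Bigl\{\sum_q\binom jqb_q\Bigr\}^{1/j}-1+\sqrt{2/j},
\end{equation}
which tends to zero as $j\to\infty$ by \eqref{eq:subexp}.

Let $(\tilde X,\tilde\xi)$ be a conditionally independent copy of $(X,\xi)$ given $G$. By \eqref{eq:clt} and (F4), the expected $L^1$ distance between the density of $\xi$ given $G$ and $\E[F^*\mid G]$ tends to zero. Lemma~\ref{lem:radial}, applied for each $G$, shows that $\|\xi\|/\|\tilde\xi\|\to1$ in probability as first $n\to\infty$ and then $j\to\infty$. By \eqref{eq:radius}, the same holds for $s(X)/s(\tilde X)$. The distribution of this ratio does not depend on $j$, and $X$ and $\tilde X$ are independent. So $s(X)$ converges in probability to a constant $s\ge1$, and for each $j$,
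\begin{equation}\label{eq:clt2}
\E\|F-p*\varphi_s\|_1\to0 .
\end{equation}

\paragraph{Step 4: The variable $\Delta$ is constant.}
For a density $g$ on $\R^j$, define its affinity with its own translate by
\[
\mathcal A(g;z)=\int\sqrt{g(u)g(u+z)}\,du .
\]
Then $\int\mathcal A(g;z)\,dz=(\int\sqrt g)^2$ and
\begin{equation}\label{eq:cont}
|\mathcal A(g;z)-\mathcal A(\tilde g;z)|\le2\|\sqrt g-\sqrt{\tilde g}\|_2\le2\|g-\tilde g\|_1^{1/2}.
\end{equation}
For any coupling $(\psi,\tilde\psi)$ of two distributions $\nu,\tilde\nu$ and any $w>0$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:couple}
\int\sqrt{(\nu*\varphi_w)(\tilde\nu*\varphi_w)}\ge\E\exp\{-\|\psi-\tilde\psi\|^2/(8w^2)\}.
\end{equation}
In particular, $\|\sqrt{\nu*\varphi_w}-\sqrt{\tilde\nu*\varphi_w}\|_2^2\le\E\|\psi-\tilde\psi\|^2/(4w^2)$.

The affinity is unchanged when $g$ is translated. Hence
\[
A_G(z):=\E[\mathcal A(F;z)\mid G]=\iint\sqrt{f_G(x,u)f_G(x,u+z)}\,dx\,du ,
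\]
and this function of $z$ is log-concave by (F1). For deterministic matrices $G$ and $\tilde G$, applying \eqref{eq:cont} and \eqref{eq:couple} given $X$ yields
\[
|A_G(z)-A_{\tilde G}(z)|\le\{\E\|(G-\tilde G)Z\|^2\}^{1/2}\le\|\Gamma\|_\op^{1/2}\|G-\tilde G\|_\HS .
\]
The Gaussian Poincar\'e inequality now gives $\Var A_G(z)\le\|\Gamma\|_\op\to0$.

The functions $z\mapsto\E\mathcal A(p*\varphi_s;z)$ are rotation invariant, because the distribution of $G$ is. They take values in $[0,1]$ and are $1/2$-Lipschitz, by the bound after \eqref{eq:couple} applied to two translates of $p$. Along a further subsequence they converge pointwise to a continuous rotation-invariant function $A^{(j)}$. This subsequence may depend on $j$, but $s$, $b_q$, and the distribution of $\Delta$ are unchanged. By \eqref{eq:clt2}, \eqref{eq:cont}, and the variance bound, $A_G(z)\to A^{(j)}(z)$ in probability for every $z$. Therefore $A^{(j)}$ is log-concave.

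We bound its integral from above and its values from below. Fatou's lemma, Lemma~\ref{lem:smooth}, Minkowski's and Jensen's inequalities, and \eqref{eq:det}--\eqref{eq:subexp} give
\begin{align}
\int A^{(j)}&\le\limsup_n\E\Bigl(\int\sqrt{p*\varphi_s}\Bigr)^2\nonumber\\
&\le(8\pi s^2)^{j/2}\Bigl\{\sum_q\binom jqC^qb_q^{1/4}\Bigr\}^2=(8\pi s^2)^{j/2}e^{o(j)}.\label{eq:mass}
\end{align}
Applying \eqref{eq:couple} to $GZ_1$ and $GZ_1'-z$, given $(X,G)$, yields
\[
\E\mathcal A(p*\varphi_s;z)\ge(8\pi s^2)^{j/2}\,\E\varphi_{2s}\{z+G(Z_1-Z_1')\}.
\]
Integrate over $G$ and let $n\to\infty$. We obtain $A^{(j)}\ge(8\pi s^2)^{j/2}g_j$, where $g_j$ is the density of $\sqrt{4s^2+\Delta^2}\,N$ with $\Delta$ independent of $N$. Together with \eqref{eq:mass},
\[
g_j\le e^{o(j)}\frac{A^{(j)}}{\int A^{(j)}} .
\]
Lemma~\ref{lem:radial} applies to the density on the right, and its exponential bound absorbs the factor $e^{o(j)}$. So there are deterministic radii $\rho_j$ with $\sqrt{4s^2+\Delta^2}\,\|N\|/\rho_j\to1$ in probability as $j\to\infty$. Since $\|N\|/\sqrt j\to1$ in probability, $\Delta$ is almost surely constant.

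\paragraph{Step 5: The constant is zero.}
Fix $\eps>0$, and choose $d$ with $\sum_{i>d}\ell_i<\eps^2/4$. Consider the event that $\|Z_1\|\le2$ and that the part of $Z_1$ beyond the first $d$ eigenvectors has norm at most $\eps$. By \eqref{eq:l1} and Markov's inequality, it has probability at least $1/2$ for large $n$. Partition the ball of radius $2$ in $\R^d$ into $M$ cells of diameter at most $\eps$, and split the event according to the cell containing the first $d$ coordinates of $Z_1$. Let $\pi_1(X),\ldots,\pi_M(X)$ be the conditional probabilities of the pieces. By conditional independence and the Cauchy--Schwarz inequality,
\[
\Pp\{\|Z_1-Z_1'\|\le3\eps\}\ge\E\sum_{l=1}^M\pi_l(X)^2\ge\frac1{4M}.
\]
Since $M$ does not depend on $n$, we have $\Pp(\Delta\le3\eps)>0$. As $\eps$ is arbitrary, $\Delta=0$.

The fourth-moment bound in \eqref{eq:bulk} now gives $2\E\|Z_1\|^2=\E\|Z_1-Z_1'\|^2\to0$. Thus $\E\lambda_1\to0$ and $\E\sigma^2(X)\to1$. The variable $\sigma^2(X)$ is bounded in $L^2$ and converges in probability to a constant, so it converges to $1$ in $L^1$. Finally, $\|Z\|^2=\|Z_1\|^2+\|Z_2\|^2$ and \eqref{eq:bulk} give $\E|\|Z\|^2-1|\to0$. Both terms on the left side of the theorem tend to zero, which is the required contradiction.
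\end{proof}

\subsection{Proof of Theorem~\ref{thm:stop}}

\begin{proof}
Set $\eta=\eps^2/3$ and $\delta(\eps)=\eta/C_\eta$. Condition on $W$ and drop it from the notation. For $t\ge t_0$, the pair $(X(t),Y)$ is log-concave and $\|\Gamma(t)\|_\op\le\delta Kc$. With $\Sigma_t=\Cov\{Y\mid X(t)\}$, Theorem~\ref{thm:shell} gives
\begin{equation}\label{eq:applied}
\E|L^*(t)-D(t)|+K^{-1}\E\|\Sigma_t\|_\op\le\eta\{D(t)+c\}.
\end{equation}
If $D(t)\le(1-\eps)c$, Markov's inequality gives $\Pp\{L^*(t)>c\}\le2\eta/\eps\le\eps$. This proves (b).

For (a), let $t=\tau((1+\eps)c)-1$. If $t<t_0$, the event is empty. Otherwise $D(t)>(1+\eps)c$. The reconstruction $\tilde Y=\hat Y(\min\{U,t\})$ is $\mathcal F_t$-measurable, so $Y-\tilde Y=Z(t)+av$ for an $\mathcal F_t$-measurable scalar $a$ and unit vector $v$. Hence
\[
\|Y-\tilde Y\|^2\ge\|Z(t)\|^2-\langle Z(t),v\rangle^2,\qquad
\E\langle Z(t),v\rangle^2\le\E\|\Sigma_t\|_\op ,
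\]
where the second inequality uses the independence of $\zeta$. On the event $\{U\le t,\ L(U)\le c\}$,
\[
D(t)-c\le|L^*(t)-D(t)|+K^{-1}\langle Z(t),v\rangle^2 .
\]
By \eqref{eq:applied} and Markov's inequality, this event has probability at most
\[
\eta\,\frac{D(t)+c}{D(t)-c}\le\frac{3\eta}{\eps}=\eps .\qedhere
\]
\end{proof}

\subsection{Proof of Corollary~\ref{cor:look}}

\begin{proof}
Put $\tau=\tau_W((1+\eps/3)c)$. Theorem~\ref{thm:stop}(a) gives
\[
\Pp\{L(U)\le c\mid W\}\le\Pp(U\ge\tau\mid W)+\eps/3=\Pp(\tilde U\ge\tau\mid W)+\eps/3 .
\]
Assumption~\ref{ass} also holds at the larger level $(1+\eps)c$, and $1+\eps/3\le(1-\eps/3)(1+\eps)$. By Theorem~\ref{thm:stop}(b), $\Pp\{L^*(t)\le(1+\eps)c\mid W\}\ge1-\eps/3$ for every $t\ge\tau$. The claim follows because $\tilde U$ is independent of $Y$ given $W$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:rate}}

\begin{proof}
Let $\tau=\tau_W((1+\eps)c)$ and $B=\{U\ge\tau\}$. Then
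\[
\theta_U\ge\theta_{t_0}+(\theta_\tau-\theta_{t_0})\mathbf 1_B .
\]
For a marginally valid rule, Theorem~\ref{thm:stop}(a) gives $\Pp(B)\ge1-\alpha-\eps$. The expectation of the right side is smallest when $B$ selects the smallest values of $\tau$, which gives the lower bound with $J$. For a conditionally valid rule, $\Pp(B\mid W)\ge1-\alpha-\eps$, which gives the lower bound with $\bar J$.

For the upper bounds, put $\beta=1-\alpha+\eps$ and $\tau'=\tau_W((1-\eps)c)$. Use the posterior mean, stop at $\tau'$ on an event of probability $\beta$ determined by $(W,\zeta)$, and otherwise stop at $t_0$. By Theorem~\ref{thm:stop}(b), the coverage is at least $\beta(1-\eps)\ge1-\alpha$. Selecting the smallest values of $\tau'$, with ties broken at random, costs $J_{(1-\eps)c}(\beta)$. Selecting independently of $W$ costs $\bar J_{(1-\eps)c}(\beta)$ and gives the same coverage conditionally on $W$.
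\end{proof}

\subsection{Proof of Proposition~\ref{prop:examples}}

\begin{proof}
Acquire the coordinates one at a time, with $\theta_t=t/K$, $K\ge4M$, $t_0=1$, and $Y_1=0$. The stopping time of a one-look rule is then independent of $Y$.

\paragraph{An example satisfying part (a).}
Let $(Y_2,Y_K)$ have the log-concave density $\frac12e^{-a}\mathbf 1\{|b|\le a\}$, and set the other coordinates to zero. Choose $\rho>0$ with $(1+\rho)e^{-\rho}\le1/(2M)$. Put $c=\rho^2/K$ and $\alpha=e^{-\sqrt M\rho}/4$.

Stop at time $2$ and fill in zeros if $Y_2\le\rho$; otherwise acquire everything. This rule never fails, and its mean rate is at most $2/K+(1+\rho)e^{-\rho}\le1/M$. Before time $K$, even a rule that knows $Y_2$ faces a uniform distribution for $Y_K$ on $[-Y_2,Y_2]$. Its probability of failure at level $Mc$ is minimized by estimating zero, and so is at least $\Pp(|Y_K|>\sqrt M\rho)=4\alpha$. A one-look rule as in (ii) therefore has $\Pp(U=K)\ge1/2$.

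\paragraph{An example satisfying part (b).}
Let $Y_2$ be standard Gaussian, $\alpha=1/(10M)$, and $c=1$. Let $B$ be an event determined by $Y_2$ with probability $5\alpha$. Given $Y_2$, let $Y_3,\ldots,Y_K$ be independent centered Gaussians, with variance $4M$ on $B$ and $1/2$ otherwise. Then $\|\Gamma_W(t_0)\|_\op\le4M\le\delta Kc$ for large $K$.

Acquire everything on $B$; otherwise stop at time $2$ and fill in zeros. The mean rate is at most $2/K+5\alpha\le1/M$, and the coverage tends to one as $K\to\infty$. Now take $K$ even, and suppose that a one-look rule stops by time $K/2$. On $B$, the last $K/2$ coordinates are Gaussian and independent of the observations. Among balls of a given radius, the centered one has the largest Gaussian measure. So, given $B$, any reconstruction has loss above $M$ with probability at least $\Pp(\chi^2_{K/2}>K/4)$, which exceeds $4/5$ for large $K$. The failure probability is thus at least $4\alpha\,\Pp(U\le K/2)$. A rule as in (ii) must have $\Pp(U>K/2)\ge1/2$, and its mean rate is at least $1/4$.
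\end{proof}

\end{document}
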